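# Undecidable Learnability and the Role of Measurability

Claude

*Autonomous unpublished manuscript*

## Abstract

Several learning problems, starting with the EMX problem of Ben-David et al. (2019), have learnability that is independent of the ZFC axioms. These results admit arbitrary functions as learners and test them only on discrete distributions. The original example becomes provably unlearnable once the learner must be measurable. We ask whether undecidability survives the usual conventions of statistical learning: a Polish domain, a Borel loss, all Borel distributions, and universally measurable learners. It does. Consider the task of finding a compact set that holds most of the mass of an unknown distribution on $\ell^2$, from $n$ samples. Under the continuum hypothesis, a universally measurable learner misses expected mass at most $2/(n+1)$. In another model of ZFC, every learner has worst-case error $1$ at every sample size, even if it is randomized and non-measurable. For each $k\ge1$ there is also a model in which the optimal error is $\Theta(k/n)$.

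We then classify all EMX problems given by union-closed Borel families of closed sets, according to whether their measurable learnability is provable, refutable or undecidable. Building on the reduction of Asilis et al. (2025), we carry the undecidability to proper multiclass classification, to proper adversarially robust classification in the plane, and to stochastic convex optimization. We also show that ZFC does not decide whether a learning guarantee that is uniform over compact supports implies learnability.

## 1 Introduction

This paper concerns the following question about the foundations of learning theory.

> *Is the undecidability of learning an artifact of non-measurable learners?*

In the EMX (estimating the maximum) problem, a learner sees a sample from an unknown distribution and must select a set of nearly maximal probability from a given family. Ben-David et al. (2019) proved that the finite subsets of $[0,1]$ are EMX-learnable exactly when $2^{\aleph_0}<\aleph_\omega$, which ZFC neither proves nor refutes. Asilis et al. (2025) brought this phenomenon into supervised learning. They use a class in which each label either identifies the target or says almost nothing about it. On uninformative samples, a proper learner is left with an EMX problem.

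There is a natural objection to these results. Their learners are built from a well-ordering of the domain, and the success probability of an EMX learner is defined only because the distributions are discrete. Hart (2019) showed that the underlying compression maps cannot be Borel. Taylor (2019) argued that the example is really about ordinals, and that an independence result involving the unit interval with its usual structure might be more serious. Statistical learning theory normally works with Borel-parameterized classes on Polish spaces and with universally measurable learners (e.g., Bousquet et al., 2021). Under those conventions, ZFC proves that the finite subsets of $[0,1]$ are not learnable. One might therefore hope that measurability removes set theory from the subject.

We show that it does not. Our example replaces finite sets by *compact* sets, in any Polish space that is not $\sigma$-compact. On $C[0,1]$, the task is to observe $n$ random curves and give a bound and a modulus of continuity that the next curve will probably obey. On the irrationals in $[0,1]$, it is to find a closed subset of $[0,1]$ that has large probability and contains no rational. In one model of ZFC, these problems have universally measurable learners that succeed on every Borel distribution. In another they have no learner of any kind, even for finitely supported distributions (Theorem 4.4).

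The proof uses the fact that compact sets are large for measure and small for category. Every distribution lives on countably many compact sets. We can therefore well-order the *hypotheses* in place of the points, and rank each point by the first hypothesis that contains it. Under suitable axioms, every distribution then sees only countably many ranks, so every function of the ranks is measurable. On the other hand, a compact set contains only countably many of the Cohen reals added by forcing. On those points the original combinatorial obstruction returns.

The same two properties classify all union-closed Borel families of closed sets (Theorem 4.5). Finally, we apply the reduction of Asilis et al. to compact sets, and give analogous reductions for robust and convex learning (Proposition 4.6). In each case the undecidability holds with or without a measurability requirement.

### 1.1 Related Work

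**Decidability in learning.** EMX has been used to prove independence results for class-ratio learning (Fish and Reyzin, 2020), bandits (Hanneke and Yang, 2023) and proper multiclass learning (Asilis et al., 2025). The last of these builds on the first Cantor class of Daniely and Shalev-Shwartz (2014). We use both its reduction and its device of resampling from a finite set at the cost of a factor $e$. Ben-David, Mansouri and Mehrotra (2026) recently proved an independence result for positive-only learning, using the Erdős–Rado theorem. They too allow arbitrary learners, and restrict to countably supported distributions for that reason. A different line of work encodes Gödel sentences into the definition of a class (Sterkenburg, 2022; Caro, 2023). Our results concern a fixed Borel problem whose learnability is changed by forcing, which leaves all arithmetic facts intact.

**The role of measurability.** Krapp and Wirth (2024) analyze the measurability hypotheses in the fundamental theorem of PAC learning. Campos, Fernandes and Rodrigues (2026) show in ZFC that a consistent learner can fail without them. Pestov (2011) shows under Martin's axiom that selecting the first consistent concept in a well-ordering gives a learner whose error is measurable. This is the closest precursor of our ranking. Transfinite constructions of universally measurable objects also appear in Meyer (1973) and Mauldin, Preiss and von Weizsäcker (1983). Our combinatorial tools are due to Kuratowski (1951) and Ben-David et al. (2019), and we use a lemma of Bartoszyński and Shelah (1992). We prove these known ingredients in Appendix A.

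## 2 Preliminaries

### 2.1 Notation

We write $\mathbb N=\{1,2,\dots\}$, and $[P]$ for the indicator of a statement $P$. For a standard Borel space $Z$, $\Delta(Z)$ is the set of Borel probability measures on $Z$. A map on $Z$ is **universally measurable** if it is measurable for the completion of each of them. Such maps are closed under composition.

The Baire space $\mathcal N=\mathbb N^{\mathbb N}$ is homeomorphic to the irrationals in an interval. For $f\in\mathcal N$, let
$$K_f=\{x\in\mathcal N: x(i)\le f(i)\text{ for all }i\}.$$
Each $K_f$ is compact. Each compact subset of $\mathcal N$ lies in $K_f$ for $f$ its coordinatewise maximum.

The closed subsets of a Polish space $X$ carry the standard (Effros) Borel structure, for which membership and finite union are Borel. The compact sets form a Borel subfamily $\mathcal K(X)$, which is Polish under the Hausdorff metric. See Kechris (1995) for these facts.

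### 2.2 Learning Theory

A **Borel learning problem** consists of a Polish space $Z$ of examples, a standard Borel space $\mathcal H$ of hypotheses, and a Borel loss $\ell:\mathcal H\times Z\to[0,1]$. Put
$$L_D(h)=\mathbb E_{z\sim D}\,\ell(h,z),\qquad \mathrm{opt}(D)=\inf_{h\in\mathcal H}L_D(h).$$
The **admissible** distributions are all of $\Delta(Z)$, unless the problem is called **realizable**. In that case they are those with $\mathrm{opt}(D)=0$.

A **learner** $A$ consists of maps $Z^n\to\Delta(\mathcal H)$, one for each $n$. It is **deterministic** if its values are point masses. We call it **Borel** if these maps are Borel, and **measurable** if they are universally measurable. Its **error** is
$$\varepsilon_A(n,D)=\mathbb E_{S\sim D^n}\,\mathbb E_{h\sim A(S)}L_D(h)-\mathrm{opt}(D).$$
This is defined whenever $A$ is measurable or $D$ has finite support.

**Definition 2.1.** A problem is **measurably learnable** if some measurable learner satisfies $\sup_D\varepsilon_A(n,D)\to0$, where $D$ ranges over the admissible distributions. It is **Borel learnable** if some Borel learner does so. It is **learnable on finite supports** if some learner, measurable or not, does so over the finitely supported admissible distributions.

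Markov's inequality makes each notion equivalent to its PAC version. Borel learnability implies measurable learnability, which implies learnability on finite supports.

**Definition 2.2.** An **EMX problem** is a Borel family $\mathcal F$ of closed subsets of a nonempty Polish space $X$, such that $\mathcal F$ is closed under finite unions and covers $X$. The loss is $\ell(F,x)=[x\notin F]$. The problem is **tight** if $\mathrm{opt}(D)=0$ for all $D\in\Delta(X)$. It is **countably covered** if countably many members of $\mathcal F$ cover $X$.

In any EMX problem, finitely supported distributions have $\mathrm{opt}(D)=0$. Countably covered problems are tight. The family of finite subsets of $[0,1]$ is not tight. The family $\mathcal K(X)$ is always tight, by Ulam's theorem, and it is countably covered exactly when $X$ is $\sigma$-compact.

We use the **leave-one-out bound** (Haussler, Littlestone and Warmuth, 1994). Suppose a deterministic EMX learner ignores the order of its sample. Suppose also that, among any $n+1$ points, at most $r$ lie outside the set it outputs on the other $n$. Then exchangeability gives $\varepsilon_A(n,D)\le r/(n+1)$, provided $A$ is measurable or $D$ has finite support.

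### 2.3 Set Theory

We assume that ZFC is consistent, and write $\mathfrak c=2^{\aleph_0}$. The cardinal $\mathrm{cov}(\mathcal M)$ is the least number of meager sets that cover $\mathcal N$. The cardinal $\mathfrak b$ is the least size of a subset of $\mathcal N$ that no single function eventually dominates. A **Luzin set** is an uncountable subset of $\mathcal N$ whose intersection with each meager set is countable. We use the following standard results (Jech, 2003; Blass, 2010).

- **(S1)** Every model of ZFC has a forcing extension satisfying the continuum hypothesis (CH). CH implies Martin's axiom (MA), and MA implies $\mathfrak b=\mathrm{cov}(\mathcal M)=\mathfrak c$. MA is consistent with $\mathfrak c=\aleph_{\omega+1}$.
- **(S2)** Adding $\kappa\ge\aleph_1$ Cohen reals preserves cardinals and produces a Luzin set of size $\kappa$. If $\kappa$ is regular and the ground model satisfies the generalized continuum hypothesis, the extension also satisfies $\mathrm{cov}(\mathcal M)=\mathfrak c=\kappa$. We call it the **Cohen model for $\kappa$**.
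- **(S3)** Forcing does not change the truth of $\mathbf\Sigma^1_2$ or $\mathbf\Pi^1_2$ statements (Shoenfield absoluteness).

## 3 Measurable Learning Through Discrete Rankings

We first describe a way for a learner to use a well-ordering and remain measurable.

**Definition 3.1.** A map $\rho$ from a Polish space $X$ to the ordinals is a **discrete ranking** if, for every $D\in\Delta(X)$, some countably many $D$-measurable fibers $\rho^{-1}(\alpha)$ have total measure one.

**Lemma 3.2.** *Let $\rho$ be a discrete ranking, and let $A$ be any function on $X^n$ that depends only on $(\rho(x_1),\dots,\rho(x_n))$. For every $\nu\in\Delta(X^n)$ there are countably many disjoint Borel sets, of total $\nu$-measure one, on each of which $A$ is constant. In particular, $A$ is universally measurable.*

*Proof.* Let $D$ be the average of the $n$ marginals of $\nu$. Take the countably many fibers given by Definition 3.1, and inside each choose a Borel set of the same $D$-measure. The union of these Borel sets has measure one under every marginal. Their $n$-fold products therefore cover $\nu$-almost all of $X^n$, and $A$ is constant on each product. ∎

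To construct such rankings, we need to control unions of fewer than $\mathfrak c$ closed sets. Under CH these unions are countable and there is nothing to prove. In general we use the following lemma, proved in Appendix A.1.

**Lemma 3.3** (after Bartoszyński and Shelah, 1992)**.** *Let $D\in\Delta(X)$, and let $\mathcal G$ be a family of fewer than $\mathrm{cov}(\mathcal M)$ closed subsets of $X$. There is a countable $\mathcal G_0\subseteq\mathcal G$ such that $\bigcup\mathcal G\setminus\bigcup\mathcal G_0$ is $D$-null.*

Given an EMX problem $\mathcal F$, fix an enumeration $\mathcal F=\{F_\alpha:\alpha<\mathfrak c\}$, with repetitions allowed, and define
$$\rho(x)=\min\{\alpha:x\in F_\alpha\}.\tag{1}$$

**Lemma 3.4.** *If $\mathcal F$ is tight and $\mathrm{cov}(\mathcal M)=\mathfrak c$, then (1) is a discrete ranking.*

*Proof.* Fix $D$, and put $U_\alpha=\bigcup_{\beta<\alpha}F_\beta$ for $\alpha<\mathfrak c$. By Lemma 3.3, each $U_\alpha$ is $D$-measurable. Hence so is each fiber $\rho^{-1}(\alpha)=F_\alpha\setminus U_\alpha$. Let $R$ be the union of the countably many fibers of positive measure.

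We show by induction on $\alpha$ that $U_\alpha\setminus R$ is null. By Lemma 3.3, $U_\alpha$ is, up to a null set, a countable union of sets $F_\beta$ with $\beta<\alpha$. Each of them satisfies $F_\beta\subseteq U_\beta\cup\rho^{-1}(\beta)$. The set $U_\beta\setminus R$ is null by induction, and $\rho^{-1}(\beta)$ is either null or contained in $R$. This completes the induction.

By tightness, countably many members of $\mathcal F$ cover $D$-almost all of $X$. Their indices are bounded below $\mathfrak c$, because $\mathfrak c$ has uncountable cofinality. Thus $D(U_\gamma)=1$ for some $\gamma<\mathfrak c$, and so $D(R)=1$. ∎

We can now apply the original EMX learner to the ranks. We use it in the following form, proved in Appendix A.2.

**Lemma 3.5** (Kuratowski, 1951; Ben-David et al., 2019)**.** *Let $|W|\le\aleph_k$, with $k\ge0$ finite. There is a map $\Gamma$ from finite subsets of $W$ to finite subsets of $W$ such that, for every finite $T$, we have $T\subseteq\Gamma(T)$, and at most $k+1$ elements $t\in T$ satisfy $t\notin\Gamma(T\setminus\{t\})$.*

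**Theorem 3.6** (Tight problems)**.** *Suppose $\mathfrak c=\aleph_k$ with $k$ finite. Every EMX problem $\mathcal F$ has a deterministic learner with error at most $(k+1)/(n+1)$ on finitely supported distributions. If $\mathcal F$ is tight and $\mathrm{cov}(\mathcal M)=\mathfrak c$, then this learner is measurable and the bound holds for all Borel distributions.*

*Proof.* Apply Lemma 3.5 to the set of ordinals below $\mathfrak c$. On a sample whose set of ranks is $T$, output $\bigcup_{\alpha\in\Gamma(T)}F_\alpha$. This set belongs to $\mathcal F$.

Consider $n+1$ points with set of ranks $T$, and let $T_i$ be the set of ranks of the points other than the $i$th. The output on those points covers $x_i$ whenever $\rho(x_i)\in\Gamma(T_i)$. This holds if another point has the same rank as $x_i$. Otherwise $T_i=T\setminus\{\rho(x_i)\}$, and it fails for at most $k+1$ indices. The leave-one-out bound gives the first claim. Under the additional hypotheses, the learner is measurable by Lemmas 3.2 and 3.4, so the same bound gives the second claim. ∎

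For compact sets, the continuum need not be small.

**Theorem 3.7** (Compact sets)**.** *Assume MA. For every Polish space $X$, the problem $\mathcal K(X)$ has a deterministic measurable learner with error at most $2/(n+1)$ on every Borel distribution. Its output depends only on the ranks of the sample points under a discrete ranking.*

*Proof.* Fix a complete metric and a dense sequence $(q_j)$ in $X$. For $f\in\mathcal N$, put
$$C_f=\bigcap_{i\in\mathbb N}\ \bigcup_{j\le f(i)}\overline B(q_j,2^{-i}),$$
where $\overline B$ denotes a closed ball. Each $C_f$ is closed and totally bounded, hence compact. The sets $C_f$ increase with $f$, and every compact set lies in one of them.

Enumerate $\mathcal K(X)$ as in (1), and choose $f_\alpha$ with $F_\alpha\subseteq C_{f_\alpha}$. Since $\mathfrak b=\mathfrak c$, for each $\gamma<\mathfrak c$ some $g_\gamma\in\mathcal N$ eventually dominates every $f_\alpha$ with $\alpha\le\gamma$. For such $\alpha$, let $m_\gamma(\alpha)$ be the least integer $m\ge0$ with $f_\alpha\le g_\gamma+m$ in every coordinate.

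The learner computes $\gamma=\max_i\rho(x_i)$ and then $m=\max_i m_\gamma(\rho(x_i))$. It outputs $C_{g_\gamma+m}$, which contains the sample. It is measurable by Lemmas 3.2 and 3.4. Among any $n+1$ points, mark one point attaining each of the two maxima. Removing an unmarked point does not change the output, so that point remains covered. The leave-one-out bound applies with $r=2$. ∎

Many learning guarantees are proved for compactly supported distributions. Call a Borel learning problem **uniformly learnable on compact sets** if, for each $\epsilon>0$, there is an $n$ with the following property. For every compact $K\subseteq Z$, some measurable learner $A_K$ has $\varepsilon_{A_K}(n,D)\le\epsilon$ for all admissible $D$ with $D(K)=1$.

**Theorem 3.8** (Compact supports suffice)**.** *Assume MA. Every Borel learning problem that is uniformly learnable on compact sets is measurably learnable.*

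*Proof.* Fix $\epsilon$ and the corresponding $n$. Run the learner of Theorem 3.7 on $m$ examples to obtain a compact set $K$. Then run $A_K$ on $n$ fresh examples.

Given any Borel distribution on $Z^{m+n}$, Lemma 3.2 splits almost all of the space into countably many Borel sets on which $K$ is constant. On each of them our learner agrees with a single measurable map. It is therefore measurable.

Let $D$ be admissible, condition on $K$, and put $q=D(K)$. If $q>0$, the conditional distribution $D_K$ is admissible and $\mathrm{opt}(D)\ge q\cdot\mathrm{opt}(D_K)$. Hence every $h$ satisfies
$$L_D(h)-\mathrm{opt}(D)\le q\big(L_{D_K}(h)-\mathrm{opt}(D_K)\big)+(1-q).$$
With probability at least $1-n(1-q)$, all fresh examples lie in $K$. Conditioned on this, they are i.i.d. from $D_K$. The error given $K$ is thus at most $\epsilon+(n+1)(1-q)$, a bound that also holds when $q=0$. Averaging over $K$ gives $\epsilon+2(n+1)/(m+1)$, which is at most $2\epsilon$ for large $m$. Letting $\epsilon$ decrease slowly with the total sample size completes the proof. ∎

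## 4 Obstructions to Deciding Measurable Learnability

We now show that the conclusions of Section 3 can fail, even for non-measurable learners. The first step finds a part of the domain on which all hypotheses are topologically small.

**Lemma 4.1.** *If an EMX problem $\mathcal F$ is not countably covered, then $X$ has a subspace $Y$ homeomorphic to $\mathcal N$ such that $F\cap Y$ is nowhere dense in $Y$ for all $F\in\mathcal F$.*

*Proof.* Let $O$ be the union of all open sets that can be covered by countably many members of $\mathcal F$. By the Lindelöf property, $O$ can be so covered. Hence the closed set $P=X\setminus O$ is nonempty.

Suppose an open set $V$ satisfies $V\cap P\subseteq F$ for some $F\in\mathcal F$. Then $V\subseteq O\cup F$, so $V\subseteq O$ and $V\cap P$ is empty. Thus each closed set $F\cap P$ is nowhere dense in $P$. Since $\mathcal F$ covers $X$, it follows that $P$ has no isolated points.

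Delete from $P$ the boundaries of the sets in a countable basis of $P$. Then delete a countable dense subset of what remains. The result $Y$ is a dense $G_\delta$ subset of $P$. It is zero-dimensional, and its compact subsets have empty interior. By the Alexandrov–Urysohn theorem (Kechris, 1995, Theorem 7.7), it is homeomorphic to $\mathcal N$. Because $Y$ is dense in $P$, each $F\cap Y$ is nowhere dense in $Y$. ∎

The next lemma is the counterpart of Lemma 3.5. Its proof is in Appendix A.3.

**Lemma 4.2** (Kuratowski, 1951)**.** *Let $|W|\ge\aleph_k$, with $k\ge1$ finite, and let $\Psi$ map finite subsets of $W$ to countable subsets of $W$. There is a $k$-element set $T\subseteq W$ such that $t\notin\Psi(T\setminus\{t\})$ for every $t\in T$.*

**Proposition 4.3.** *Suppose there is a Luzin set of size at least $\aleph_k$, with $k\ge1$ finite. Let $\mathcal F$ be an EMX problem that is not countably covered, and let $A$ be any deterministic learner. For all $n$ and all $N\ge k$, some uniform distribution $D$ on $N$ points satisfies*
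$$\varepsilon_A(n,D)\ \ge\ \frac kN\Big(1-\frac1N\Big)^n.$$
*If $\mathcal F=\mathcal K(X)$, the same holds for randomized learners.*

*Proof.* Copy the Luzin set into the subspace of Lemma 4.1. This gives a set $L\subseteq X$ of size at least $\aleph_k$ whose intersection with each member of $\mathcal F$ is countable. We first check the following property.

> $(*)$ For each sample $S$, only countably many points of $L$ are covered with positive probability by the output of $A$ on $S$.

This is immediate for deterministic learners. For a randomized learner and $\mathcal F=\mathcal K(X)$, the measure $A(S)$ lives on a Polish space. It is therefore concentrated on countably many compact subsets of $\mathcal K(X)$. The union of a compact family of compact sets is compact. So the output almost surely lies in one fixed $\sigma$-compact subset of $X$, and $(*)$ follows.

Fix $B\subseteq L$ with $|B|=N-k$, and put $W=L\setminus B$. For finite $T\subseteq W$, let $\Psi(T)$ consist of the points of $W$ that $A$ covers with positive probability on some sample in $(B\cup T)^n$. There are finitely many such samples, so $\Psi(T)$ is countable. Take $T$ from Lemma 4.2, and let $D$ be uniform on $B\cup T$.

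Each $t\in T$ is absent from the sample with probability $(1-1/N)^n$. When it is absent, it is almost surely left uncovered, because $t\notin\Psi(T\setminus\{t\})$. There are $k$ such points, each has mass $1/N$, and $\mathrm{opt}(D)=0$. ∎

We can now prove the main result.

**Theorem 4.4** (Measurable learnability can be undecidable)**.** *Let $X$ be a Polish space that is not $\sigma$-compact, such as $\mathcal N$, $\ell^2$ or $C[0,1]$. Consider the EMX problem $\mathcal K(X)$.*

1. *Under CH, and more generally under MA, a measurable learner has error at most $2/(n+1)$ on every Borel distribution.*
2. *In the Cohen model for $\aleph_k$, with $1\le k\le n$, a measurable learner has error at most $\frac{k+1}{n+1}$ on every Borel distribution. Every learner has error at least $\frac{k}{e(n+1)}$ on some finitely supported distribution.*
3. *In the Cohen model for $\aleph_{\omega+1}$, every learner satisfies $\sup_D\varepsilon_A(n,D)=1$ for every $n$, where $D$ ranges over finitely supported distributions.*

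*In particular, the measurable learnability of $\mathcal K(X)$ is independent of ZFC.*

*Proof.* Part 1 is Theorem 3.7. The upper bound in part 2 follows from Theorem 3.6 and (S2). For the lower bound, apply Proposition 4.3 with $N=n+1$, and use $(1-\frac1{n+1})^n\ge1/e$. For part 3, apply Proposition 4.3 with $N=k$ and let $k\to\infty$. ∎

The problem $\mathcal K(X)$ is uniformly learnable on compact sets, since $A_K$ can always output $K$. Hence the conclusion of Theorem 3.8 is also independent of ZFC. Moreover, parts 1 and 3 are both compatible with $\mathfrak c=\aleph_{\omega+1}$. Unlike the original EMX problem, this one is not settled by the size of the continuum.

We next determine which EMX problems behave in this way. In the following theorem, learners are deterministic, as in Ben-David et al. (2019). An entry *undecidable* means that the problem, given by a fixed Borel code, is learnable in one forcing extension and unlearnable in another.

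**Theorem 4.5** (Classification)**.** *Every EMX problem belongs to exactly one row of the following table, and forcing does not change its row.*

| Problem | Borel learnable | Measurably learnable | Learnable on finite supports |
|---|---|---|---|
| Countably covered | yes | yes | yes |
| Tight, not countably covered | no | undecidable | undecidable |
| Not tight | no | no | undecidable |

*Proof.* Closure under finite unions is a $\mathbf\Pi^1_1$ property of $\mathcal F$. Covering $X$ and tightness are $\mathbf\Pi^1_2$ properties, since the relation $x\in F$ and the map $(D,F)\mapsto D(F)$ are Borel. Being countably covered is $\mathbf\Sigma^1_2$. By (S3), forcing changes none of these.

*The first row.* Choose an increasing sequence of members of $\mathcal F$ that covers $X$, and output the first one containing the sample. This learner is Borel. By the leave-one-out bound, its error is at most $1/(n+1)$.

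*No Borel learner in the other rows.* Let $A$ be Borel, take $Y$ from Lemma 4.1, and fix $n$ and $N$. For indices $i,j_1,\dots,j_n\le N$ with $i\notin\{j_1,\dots,j_n\}$, consider
$$\{(x_1,\dots,x_N)\in Y^N: x_i\in A(x_{j_1},\dots,x_{j_n})\}.$$
This set is Borel, and its sections in the variable $x_i$ are nowhere dense. By the Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41), it is meager. Choose a tuple outside these finitely many meager sets, and let $D$ be its empirical distribution. A test point is missed whenever its index does not occur in the sample. Thus $\varepsilon_A(n,D)\ge(1-1/N)^n$, which tends to $1$ as $N\to\infty$.

*No measurable learner in the last row.* Choose $D$ with $\eta=\mathrm{opt}(D)>0$, and let $A$ be measurable. Draw $x_1,\dots,x_N$ i.i.d. from $D$, and let $\widehat D$ be their empirical distribution, so that $\mathrm{opt}(\widehat D)=0$. A sample and a test point from $\widehat D$ are obtained by drawing $n+1$ uniform indices. For large $N$, these indices are distinct with probability at least $1/2$. Conditioned on this, the $n+1$ points are i.i.d. from $D$, so the expected loss is at least $\eta$. By Fubini's theorem, $\mathbb E\,\varepsilon_A(n,\widehat D)\ge\eta/2$. The worst-case error is therefore at least $\eta/2$ for every $n$.

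*The undecidable entries.* In an extension satisfying CH, Theorem 3.6 supplies the required learners. After adding $\aleph_\omega$ Cohen reals, Proposition 4.3 with $N=k\to\infty$ rules out every learner. ∎

The example of Ben-David et al. lies in the last row, which explains why measurability settles it. The restriction to deterministic learners is needed in general. The closed nowhere dense subsets of the circle lie in the middle row, but a randomly rotated Cantor set of measure $1-\epsilon$ covers each point with probability $1-\epsilon$.

We turn to other learning problems. For these it is convenient to let a learner for $\mathcal K(\mathcal N)$ output a function $f$, standing for $K_f$. Nothing is lost, since passing from a compact set to its coordinatewise maximum is Borel and can only enlarge the set.

**Proposition 4.6.** *There is a Borel learning problem of each of the following kinds that is measurably learnable if and only if $\mathcal K(\mathcal N)$ is, and learnable on finite supports if and only if $\mathcal K(\mathcal N)$ is.*

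1. *Realizable proper multiclass classification, for a class that has a Borel improper learner.*
2. *Realizable proper adversarially robust classification, for a class of VC dimension one on a compact subset of $\mathbb R^2$, with Euclidean perturbations of radius one.*
3. *Stochastic optimization of a convex Lipschitz loss over the unit ball of a Banach space.*

*Proof.* **(1)** We use the construction of Asilis et al. (2025), with compact sets in place of finite ones. The domain is $\mathcal N$, the label space is $\mathcal N\sqcup\{\star\}$, and for $f\in\mathcal N$,
$$h_f(x)=\begin{cases}\star&x\in K_f,\\ f&x\notin K_f.\end{cases}$$
The map $(f,x)\mapsto h_f(x)$ is Borel. Any distribution on $\mathcal N$ is realizable when all its points are labeled $\star$, and the loss of $h_f$ is then $[x\notin K_f]$. So a proper learner gives a learner for $\mathcal K(\mathcal N)$ with the same error.

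Conversely, let $D$ be realizable and put $p=\Pr[y\ne\star]$. Suppose $p>0$. If $L_D(h_f)<p/2$, then $\Pr[y=f]>p/2$, which can hold for only one function $f^*$. It follows that $L_D(h_{f^*})=0$.

Now define a proper learner as follows. If the sample contains a label $f\ne\star$, output $h_f$ for the first such label. Otherwise, obtain $f$ by running the learner for $\mathcal K(\mathcal N)$ on the unlabeled points, and output $h_f$. In the first case the risk is almost surely zero. In the second it is at most $p+\Pr[x\notin K_f]$. The error thus exceeds the EMX error by at most $p(1-p)^n\le1/(n+1)$. Outputting the constant $\star$ in the second case gives a Borel improper learner with error at most $1/(n+1)$.

**(2)** Following Montasser, Hanneke and Srebro (2019), we give each hypothesis its own points inside the perturbation sets. These play the role of the identifying labels in part 1. The domain is
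$$\mathcal X=\big([0,\tfrac12]\times\{0\}\big)\cup Q,\qquad Q=[0,\tfrac12]\times[\tfrac12,1].$$
A classifier has robust loss $1$ on $(u,y)$ if it differs from $y$ at some point of $\mathcal X$ at distance at most one from $u$. Otherwise its loss is $0$.

Identify $\mathcal N$ homeomorphically with the irrationals in $[0,\frac12]$, and fix a Borel injection $c:\mathcal N\to(\frac12,1)$. Let $h_f$ be the indicator of
$$T_f=\big\{(q,\ 1-c(f)2^{-m}):\ q\in[0,\tfrac12],\ m\in\mathbb N,\ 2^{1-m}\le\mathrm{dist}(q,K_f)^2\big\}\subseteq Q.$$
Each $T_f$ is nonempty, because the compact set $K_f$ omits the rationals. The number $c(f)2^{-m}$ determines $c(f)$, so the sets $T_f$ are pairwise disjoint. The class therefore has VC dimension one.

If $x\in K_f$, the squared distance from $(x,0)$ to any point of $T_f$ is at least
$$\mathrm{dist}(q,K_f)^2+1-c(f)2^{1-m}>1.$$
If $x\in[0,\frac12]\setminus K_f$, then taking $q=x$ and $m$ large gives a point of $T_f$ at distance less than one. Hence the robust loss of $h_f$ on $((x,0),0)$ is $[x\notin K_f]$.

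Every other example has loss $1$ for every $f$. This is clear for $((x,0),1)$. For examples located in $Q$, it holds because $Q$ has diameter less than one and $h_f$ is not constant on $Q$. The realizable distributions are therefore exactly the distributions on $\{((x,0),0):x\in\mathcal N\}$. On these, the problem coincides with $\mathcal K(\mathcal N)$.

**(3)** Consider the Banach space $\ell_\infty(c_0)$ of bounded arrays $(v_{ij})$ with $\lim_j v_{ij}=0$ for each $i$, under the supremum norm. Let $\mathcal H$ be its unit ball, with the Borel structure it inherits as a Borel subset of $[-1,1]^{\mathbb N\times\mathbb N}$. For $x\in\mathcal N$, put
$$\ell(v,x)=\tfrac12\Big(1-\inf_i v_{i,x(i)}\Big).$$
This loss is Borel, and it is convex and $\frac12$-Lipschitz in $v$.

The array $v_{ij}=[j\le f(i)]$ has loss $\frac12[x\notin K_f]$. In particular, $\mathrm{opt}(D)=0$ for every $D$. Conversely, given $v$, let $f(i)$ be the largest $j$ with $v_{ij}\ge\frac12$, or $1$ if there is none. Then $\ell(v,x)\ge\frac14[x\notin K_f]$. These two Borel translations convert learners in both directions, and increase the error by a factor of at most four. ∎

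**Theorem 4.7.** *Each problem in Proposition 4.6 is measurably learnable under CH, with error $O(1/n)$. In the Cohen model for $\aleph_{\omega+1}$, none is learnable on finite supports, even by a randomized non-measurable learner.*

*Proof.* Combine Theorem 4.4 with the reductions in Proposition 4.6. ∎

## 5 Conclusion

The standard measurability conventions of learning theory do not make learnability decidable. Finding a compact set of large probability has a universally measurable solution in one model of ZFC and no solution at all in another. The same is true of explicit problems in proper multiclass classification, robust classification and convex optimization. For deterministic EMX learning with union-closed families of closed sets, measurable learnability is undecidable exactly when the family is tight but not countably covered. Requiring a Borel learner does settle each of these problems, negatively, so our learners are not algorithms.

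Two questions remain open. We do not know whether $\mathcal K(\mathcal N)$ can fail to be measurably learnable when $\mathfrak c<\aleph_\omega$. We also do not know whether measurable learnability can be undecidable for *improper* multiclass classification with a Borel class.

## A Omitted proofs

### A.1 Proof of Lemma 3.3

Choose a countable $\mathcal G_0\subseteq\mathcal G$ whose union $U$ has the largest possible measure. Then $D(F\setminus U)=0$ for all $F\in\mathcal G$. Fix $\epsilon>0$, and choose a compact $K\subseteq X\setminus U$ with $D(X\setminus(U\cup K))<\epsilon$.

Fix a countable basis of $X$. For each $i\in\mathbb N$, list as $O_{i,1},O_{i,2},\dots$ the finite unions of basic sets that have measure less than $\epsilon2^{-i}$. The empty union and repetitions are allowed. For $F\in\mathcal G$, the set $F\cap K$ is compact and null, so for every $i$ it lies in some $O_{i,j}$. Consequently
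$$\{g\in\mathcal N:\ F\cap K\subseteq O_{i,g(i)}\text{ for some }i\}$$
is open and dense. Since $|\mathcal G|<\mathrm{cov}(\mathcal M)$, some $g$ belongs to all of these sets. Then
$$\bigcup\mathcal G\setminus U\ \subseteq\ \big(X\setminus(U\cup K)\big)\cup\bigcup_iO_{i,g(i)},$$
and the right side has measure less than $2\epsilon$. As $\epsilon$ was arbitrary, the left side is null. ∎

### A.2 Proof of Lemma 3.5

The property passes to subsets of $W$ by intersecting the values of $\Gamma$ with the subset. So we may take $W=\omega_k$. Put $\Gamma(\emptyset)=\emptyset$, and argue by induction on $k$.

For $k=0$, let $\Gamma(T)=\{0,\dots,\max T\}$. Only $t=\max T$ can satisfy $t\notin\Gamma(T\setminus\{t\})$.

For $k\ge1$, each $\gamma<\omega_k$ has at most $\aleph_{k-1}$ predecessors. By induction, its set of predecessors carries a map $\Gamma_\gamma$ with at most $k$ exceptions in each finite set. For nonempty $T$ with maximum $\gamma$, define
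$$\Gamma(T)=\{\gamma\}\cup\Gamma_\gamma(T\setminus\{\gamma\}).$$
Then $T\subseteq\Gamma(T)$. If $t\in T$ and $t\ne\gamma$, the set $T\setminus\{t\}$ still has maximum $\gamma$, so $\Gamma(T\setminus\{t\})\supseteq\Gamma_\gamma(T\setminus\{\gamma,t\})$. At most $k$ such elements $t$ are exceptions. Counting $\gamma$ gives at most $k+1$. ∎

### A.3 Proof of Lemma 4.2

We argue by induction on $k$. For $k=1$, take $T=\{t\}$ for any $t\in W\setminus\Psi(\emptyset)$.

For $k\ge2$, choose $W'\subseteq W$ of size $\aleph_{k-1}$. The union of $W'$ and all the sets $\Psi(S)$, for finite $S\subseteq W'$, has size $\aleph_{k-1}$. Choose $t\in W$ outside this union. Apply the induction hypothesis to $W'$ and the map $\Psi'(S)=\Psi(S\cup\{t\})\cap W'$, obtaining a set $T'$ of size $k-1$.

Put $T=T'\cup\{t\}$. We have $t\notin\Psi(T')$ by the choice of $t$. Each $s\in T'$ satisfies $s\notin\Psi(T\setminus\{s\})$ by the choice of $T'$. ∎
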